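# Stacks of Hardest Subproblems and the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a linear functional is estimated over a convex class in Gaussian noise, each noise level has its own hardest one-dimensional subproblem. We ask whether a single unknown can take part in many of these subproblems at once. The answer governs the cost of confidence statements that hold at all sample sizes simultaneously, and it cannot be read from the modulus of continuity.

We treat problems whose rate is slower than root-$n$. Over Hölder classes the subproblems can be stacked, and the optimal recovery interval, widened according to the law of the iterated logarithm, is asymptotically minimax. Over ellipsoids and Sobolev classes they exclude one another, and the minimax fixed width is asymptotically half as large. If the length may depend on the data, the iterated logarithm can be removed from the average length. This is possible for every such problem over the unit ball of a Banach space if and only if the space has nontrivial type. For an asymmetric class, even fixed-width intervals may need no iterated logarithm.

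**AMS Subject Classifications:** Primary 62G15; secondary 62L12, 62C20, 46B07.

**Key Words and Phrases:** Confidence sequences, Modulus of continuity, Optimal recovery, Rademacher type, Sobolev classes.

## 1. Introduction

Let $X$ be a convex subset of a vector space, $L$ a linear functional, and $K$ a linear map into $\ell_2$. For an unknown $x\in X$ we observe
$$Y(t)=t\,Kx+W(t),\qquad t\ge0,$$
where $W$ is a sequence of independent standard Brownian motions. Time plays the role of sample size: $y_t=Y(t)/t$ is $Kx$ plus white noise of level $\sigma=t^{-1/2}$. Put
$$b(\varepsilon)=\sup\{L(x)-L(x'):\ x,x'\in X,\ \|K(x-x')\|\le\varepsilon\},\qquad \omega(\tau)=b(2\tau)/2 .$$
Thus $b$ is the modulus of continuity, and $\omega(\tau)$ is the error of optimal recovery under deterministic noise of size $\tau$. The problem has *exponent* $q$ if $\omega(\tau)/\tau^q$ lies between two positive constants on $(0,1]$. It is *Hölderian* if, moreover, $\omega(\tau)\sim A\tau^q$ as $\tau\to0$. We consider the nonregular case $0<q<1$.

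At a fixed time, the modulus settles the difficulty of confidence statements. For symmetric $X$, Donoho and Liu (1989) used the hardest one-dimensional subproblem to place the minimax half-width of a 95% interval between $\omega(1.645\sigma)$ and $\omega(1.96\sigma)$. Donoho (1994a) removed the symmetry assumption. Allowing a random length does not change the order (Low, 1997; Cai and Low, 2004).

The hardest subproblem changes with $t$, however, and the unknown does not. This suggests a question on which the fixed-time theory is silent:

> *Can the hardest subproblems of many different noise levels be hard at the same $x$?*

The question matters as soon as we require coverage at all times. Fix $0<\alpha<1/2$. A *confidence sequence* on $[1,T]$ (Darling and Robbins, 1967) is a family of intervals $I_t$, each depending on the data up to time $t$, with
$$P_x\{L(x)\in I_t\text{ for all }1\le t\le T\}\ge1-\alpha,\qquad x\in X.$$
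We make the usual measurability assumptions. Let $H_t=t^{q/2}|I_t|/2$ be the half-length in units of the fixed-time rate. We use two measures of difficulty:
$$C_{\max}(T)=\inf\{c:\ \text{some confidence sequence has }H_t\le c\text{ for all }t\le T\text{ and all data}\},$$
$$C_{\rm ave}(T)=\inf_{(I_t)}\ \sup_{x\in X}\ \frac1{\log T}\int_1^T E_xH_t\,\frac{dt}t .$$
The first concerns fixed-width intervals. The second allows random lengths and gives equal weight to each doubling of the sample. Clearly $C_{\rm ave}\le C_{\max}$. Write
$$\lambda=\sqrt{2\log\log T}.$$

A union bound over geometrically spaced times (see Howard et al., 2021) gives $C_{\max}=O(\lambda^q)$. Farrell (1964) showed that an iterated logarithm is unavoidable in exponential families. Duchi and Haque (2024) gave a general lower bound based on binary trees of hypotheses, and applied it to all functionals with an influence function. Their bound concerns deterministic widths, holds infinitely often, and is sharp in order. Kirichenko and Grünwald (2020) proved a related result for estimating a normal mean, and asked whether the penalty might vanish in nonparametric problems. We know of no earlier exact constants for the present setting, and of no characterization of when the penalty must be paid.

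Our results are as follows.

[I1] *Stacked subproblems.* If the hardest subproblems can be placed on top of one another, then $C_{\max}\sim A\lambda^q$. The optimal recovery interval is asymptotically minimax among all procedures, and random lengths save at most a fraction $2\alpha$. This covers classes defined by a bound on a derivative.

[I2] *Exclusive subproblems.* If each $x$ takes part in only boundedly many of them, then $C_{\max}\sim\frac12A\lambda^q$. This covers all ellipsoids and the $L_p$ Sobolev classes with $1<p<\infty$. Intervals centered at affine estimates can be too long by a factor approaching 2.

[I3] *Removal of the iterated logarithm.* Let $X$ be the unit ball of a Banach space. Then $C_{\rm ave}$ is bounded for every $K$ and $L$ of exponent $q$ if and only if the space has nontrivial type. Over a Sobolev class, simultaneous coverage therefore costs only a constant factor in average length, at every $x$. For a normal mean this is impossible.

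[I4] *Asymmetry.* There is a convex class for which $C_{\max}$ is bounded, although its symmetrization, which has the same modulus, has $C_{\max}\asymp\lambda^q$.

The idea behind the upper bounds in [I2] and [I3] is to invert tests, and to let each hypothesized $x$ spend its error probability $\alpha$ at the times when it is hard. That a fixed parameter may be easier than the fixed-time worst case, to a degree depending on the class, is familiar from Brown, Low and Zhao (1997).

The hypotheses of [I1] and [I2] describe two extremes and are not exhaustive. The constants in [I3] are not optimized, and we do not consider computation.

## 2. Bounds from the Modulus

In Sections 2–6, $X$ is symmetric about $0$ and we work on its linear span. Let $\|\cdot\|_X$ be its gauge, and let $\|\beta\|_*=\sup_X|\beta|$. Then $\omega(\tau)=\sup\{L(x):x\in X,\ \|Kx\|\le\tau\}$, so
$$L(x)\le\omega(\tau)\max(\|x\|_X,\|Kx\|/\tau).$$
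The Hahn–Banach theorem, applied on the graph of $K$, gives a linear functional $\beta_\tau$ and a vector $w_\tau$ with
$$L(x)=\omega(\tau)\beta_\tau(x)+\langle w_\tau,Kx\rangle,\qquad \|\beta_\tau\|_*+\tau\|w_\tau\|/\omega(\tau)\le1. \tag{2.1}$$
Here $\langle w_\tau,\cdot\rangle$ is the optimal recovery estimator (Micchelli and Rivlin, 1977), and $-\omega(\tau)\beta_\tau$ is its bias. Put $u_\tau=w_\tau/\|w_\tau\|$, with $u_\tau=0$ if $w_\tau=0$.

**Theorem 2.1.** *Let $X$ be symmetric and the problem Hölderian. As $T\to\infty$,*
$$(\tfrac12+o(1))A\lambda^q\le C_{\max}(T)\le(1+o(1))A\lambda^q .$$
*If the problem merely has exponent $q$, then $C_{\max}(T)\asymp\lambda^q$.*

Our lower bounds use a two-point argument with unequal error probabilities, in the spirit of Farrell (1964) and Brown and Low (1996). Given a confidence sequence and a block of time $B=(s,s']\subset[1,T]$, let $e_B(x)$ be the $P_x$-probability that $L(x)$ is covered throughout $[1,s]$ but not throughout $B$.

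**Lemma 2.2 (First Miss Lemma).** *Over disjoint blocks, $\sum_Be_B(x)\le\alpha$. If $x,x'\in X$, $\|K(x'-x)\|\le\tau$ and $t\in B=(s,s']$, then*
$$P_x\{L(x')\notin I_t\}\le\alpha+\tau\sqrt s+\Phi\big(\Phi^{-1}(e_B(x'))+\tau\sqrt t\big). \tag{2.2}$$

**Proof.** The events in the first assertion are disjoint, and each entails a miss.

For (2.2), split according to whether $L(x')$ was excluded by time $s$. That event has $P_{x'}$-probability at most $\alpha$, and on $[0,s]$ the two laws are within $\tau\sqrt s$ in variation. The remaining event is determined at time $t$ and has $P_{x'}$-probability at most $e_B(x')$. The Neyman–Pearson lemma bounds its $P_x$-probability by the last term. □

**Proof of Theorem 2.1.** The upper bound is the routine union bound. Fix $\delta>0$. For $j\ge0$ let $t_j=(1+\delta)^j$ and $\sigma_j=t_j^{-1/2}$. Choose $z_j>0$ with
$$\sum_j\Phi(-z_j)\le\alpha/12,\qquad z_j\sim\sqrt{2\log j},$$
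and put $\varepsilon_j=z_j\sigma_j$. For $t_j\le t<t_{j+1}$ use the interval $\langle w_{\varepsilon_j},y_{t_j}\rangle\pm\omega(\varepsilon_j)$. By (2.1) it misses with probability at most $2\Phi(-z_j)$. Also
$$\max_{t_j\le T}\ t_{j+1}^{q/2}\,\omega(\varepsilon_j)=(1+\delta)^{q/2}A\lambda^q(1+o(1)). \tag{2.3}$$
Now let $\delta\to0$.

For the lower bound, take $k=\lfloor\log T/(2\log\log T)\rfloor$ consecutive blocks in $[\sqrt T,T]$, each with endpoints in the ratio $\log T$. One of them, $B=(s,t]$, has $e_B(0)\le\alpha/k$, and $\Phi^{-1}(\alpha/k)\sim-\lambda$. Put $\tau=(1-\delta)\lambda/\sqrt t$, and choose $h\in X$ with $\|Kh\|\le\tau$ and $L(h)\ge(1-\delta)\omega(\tau)$.

By (2.2), $P_h\{0\notin I_t\}\le\alpha+o(1)$. As $\alpha<1/2$, the interval $I_t$ contains both $0$ and $L(h)$ with positive probability. On that event $H_t\ge(\frac12(1-\delta)^{1+q}+o(1))A\lambda^q$.

The same arguments prove the last assertion. □

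We also note that $C_{\rm ave}$ is bounded away from zero. If $h\in X$ and $\|Kh\|\le(\frac12-\alpha)/\sqrt t$, then $I_t$ contains $0$ and $L(h)$ with $P_0$-probability at least $\frac12-\alpha$. Hence $E_0H_t\ge c>0$ for all $t$.

## 3. Stacks

Let $\mathcal T$ be an interval of positive numbers and let $R>1$. A *pattern* is a finite set $S$ of real numbers whose absolute values lie in $\mathcal T$ and differ pairwise by a factor of at least $R$.

A *stack* on $\mathcal T$, with spacing $R$ and strength $\theta$, assigns a point $x_S\in X$ to each pattern. We require that whenever $\tau>0$, $\tau\notin S$ and $S\cup\{\tau\}$ is a pattern,
$$\|K(x_{S\cup\{\pm\tau\}}-x_S)\|\le\tau\ \text{ for each sign},\qquad L(x_{S\cup\{\tau\}})-L(x_{S\cup\{-\tau\}})\ge2\theta\tau^q. \tag{3.1}$$
So a hard subproblem is available at scale $\tau$, whatever choices have been made at other scales. If $\theta$ is close to $A$, it is nearly a hardest one.

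**Theorem 3.1.** *Fix $\theta$, $R$ and $0<\gamma<1/2$. Suppose that for each $T$ in an unbounded set there is a stack on $[T^{-1/2},T^{-\gamma}]$ with spacing $R$ and strength $\theta$. Along that set,*
$$\liminf C_{\max}(T)/\lambda^q\ge\theta,\qquad \liminf C_{\rm ave}(T)/\lambda^q\ge(1-2\alpha)(1-2\gamma)\theta .$$

Stacks are relatives of the binary families of Duchi and Haque (2024). To obtain the exact constant, and to bound the length at most times under a single prior, we use a sparse random pattern.

**Proof.** Fix a small $\delta>0$ and put $N=\lceil\log\log T\rceil$. Starting at $\lambda^2T^{2\gamma}$, divide time into cells $(ue^{-\delta},u]$, and group these into blocks of $N$ cells. Let $B_1,\dots,B_k$ be the blocks completed by time $T$, so that $\log k\sim\log\log T$.

Call a cell *live* unless it is among the first $\lceil\delta N\rceil$ of its block. Live cells fill a fraction $(1-\delta)(1-2\gamma)+o(1)$ of $[1,T]$ in the measure $dt/t$.

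For a live cell $c$ with right endpoint $u$, put $\tau_c=(1-\delta)\lambda/\sqrt u$. For large $T$ these numbers lie in $[T^{-1/2},T^{-\gamma}]$, and those from different blocks differ by a factor of at least $e^{\delta^2N/2}\ge R$. If the block of $c$ begins at $s$, then $\tau_c\sqrt s\le\lambda e^{-\delta^2N/2}\to0$.

Draw a pattern $S$ by treating the blocks independently. With probability $1-\delta$ a block contributes nothing. Otherwise it contributes one of its numbers $\pm\tau_c$, chosen uniformly. Let $S_n$ be $S$ with the contribution of $B_n$ deleted. For a live cell $c\subset B_n$, write $x_\pm=x_{S_n\cup\{\pm\tau_c\}}$.

Let $p_n$ be the mean of $e_{B_n}(x_\pm)$ over $S_n$, $c$ and the sign. By Lemma 2.2,
$$\delta\sum_np_n\le E\sum_ne_{B_n}(x_S)\le\alpha. \tag{3.2}$$

Let $t\in c$ and $\theta'=\theta(1-\delta)^qe^{-q\delta/2}$. If $I_t$ contains both values $L(x_\pm)$, then $H_t\ge\theta'\lambda^q$ by (3.1). Hence (2.2) gives
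$$P_{x_{S_n}}\{H_t<\theta'\lambda^q\}\le2\alpha+o(1)+\psi(e_{B_n}(x_+))+\psi(e_{B_n}(x_-)),$$
where $\psi(p)=\Phi(\Phi^{-1}(p)+(1-\delta)\lambda)$.

The function $\psi$ is concave and increasing. By (3.2), the sum of the last two terms has mean at most $2\psi(\alpha/(\delta k))$ over $n$, $c$ and $S_n$, and this tends to zero. Thus $H_t\ge\theta'\lambda^q$ with average probability at least $1-2\alpha-o(1)>0$. It follows that $C_{\max}\ge\theta'\lambda^q$ for large $T$.

Finally, $S_n$ has the law of $S$ given that $B_n$ contributes nothing, an event of probability $1-\delta$. Bounding the supremum over $x$ below by the mean over $x_S$, we get
$$C_{\rm ave}\ge\big((1-\delta)^2(1-2\gamma)(1-2\alpha)-o(1)\big)\theta'\lambda^q .$$
Let $\delta\to0$. □

In a Hölderian problem, say that *the hardest subproblems stack* if for every $\theta<A$ there is a stack of strength $\theta$ on $(0,1]$.

**Corollary 3.2.** *If $X$ is symmetric and the hardest subproblems stack, then*
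$$C_{\max}(T)\sim A\lambda^q,\qquad C_{\rm ave}(T)\ge(1-2\alpha-o(1))A\lambda^q .$$

So optimal recovery gives the exact constant here, as it does for sup-norm loss (Donoho, 1994b).

**Remark.** The proof of Theorem 3.1 did not use $q<1$. For a normal mean, $x_S=\sum_{s\in S}s$ is a stack with $q=\theta=1$. In that problem, therefore, the iterated logarithm cannot be averaged away.

## 4. Exclusive Subproblems

Say that the hardest subproblems are *exclusive* if the $\beta_\tau$ in (2.1) can be chosen with the following property.

[E] For each $\eta>0$ there are $R$ and $N$ such that, whenever $1\ge\tau_1>\tau_2>\cdots$ have successive ratios at least $R$, no $x\in X$ has $|\beta_{\tau_l}(x)|>\eta$ for more than $N$ values of $l$.

**Theorem 4.1.** *Let $X$ be symmetric and the problem Hölderian. If [E] holds, then*
$$C_{\max}(T)\sim\tfrac12A\lambda^q .$$

**Proof.** Only the upper bound is needed. Keep $t_j,\sigma_j,z_j,\varepsilon_j$ from Section 2. Choose $m>1$ with $m^{q-1}\le1/4$, and then any $\eta>0$ with $\eta m^q\le1/4$. Call $j$ *exceptional for $x$* if
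$$\max\big(|\beta_{\varepsilon_j}(x)|,\ |\beta_{m\varepsilon_j}(x)|\big)>\eta .$$

Since $\varepsilon_{j+1}/\varepsilon_j\to(1+\delta)^{-1/2}$, the sequences $(\varepsilon_j)$ and $(m\varepsilon_j)$ split, apart from finitely many terms, into finitely many sequences to which [E] applies. So each $x$ has at most $N_0$ exceptional indices, with $N_0$ independent of $x$. Choose $z_*>0$ with $N_0\Phi(-z_*)\le\alpha/12$. Put $z_j(x)=z_*$ if $j$ is exceptional for $x$, and $z_j(x)=z_j$ otherwise.

At stage $j$, *retain* those $x\in X$ for which
$$|\langle u_\tau,y_{t_j}-Kx\rangle|<\sigma_jz_j(x)\qquad\text{for }\tau=\sigma_j,\ \varepsilon_j,\ m\varepsilon_j .$$
For $t_j\le t<t_{j+1}$, let $I_t$ be the smallest closed interval containing the values of $L$ at retained points. Its endpoints are semicontinuous functions of three statistics, hence measurable. The probability that the true $x$ is ever dropped is at most $6\sum_j\Phi(-z_j(x))\le\alpha$.

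If $x$ and $x'$ are retained, then for each of the three values of $\tau$, (2.1) gives
$$|L(x-x')|\le\omega(\tau)|\beta_\tau(x-x')|+\|w_\tau\|\sigma_j\big(z_j(x)+z_j(x')\big).$$
There are three cases.

- If $j$ is exceptional for both points, take $\tau=\sigma_j$. The bound is at most $(2+2z_*)\omega(\sigma_j)=o(\omega(\varepsilon_j))$.
- If it is exceptional for neither, take $\tau=m\varepsilon_j$. The bound is at most $(2\eta+2/m)\,\omega(m\varepsilon_j)\le(1+o(1))\omega(\varepsilon_j)$.
- If it is exceptional for exactly one, take $\tau=\varepsilon_j$. By (2.1) the bound is at most
$$\omega(\tau)(\eta+\|\beta_\tau\|_*)+\tau\|w_\tau\|(1+z_*/z_j)\le(1+\eta+o(1))\,\omega(\varepsilon_j).$$

So the *full* length of $I_t$ is at most $(1+\eta+o(1))\omega(\varepsilon_j)$, for all data. Apply (2.3) and let $\eta,\delta\to0$. □

The procedure is nonlinear. Unless $q=1/2$, it has to be.

**Theorem 4.2.** *Let $X$ be symmetric and the problem Hölderian. If intervals of half-width $c\,t^{-q/2}$ centered at affine functions of $y_t$ form a confidence sequence on $[1,T]$, then*
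$$c\ge\big(q^q(1-q)^{1-q}+o(1)\big)A\lambda^q.$$

The proof is in Section 8. Under [E], affine procedures thus lose a factor of at least $2q^q(1-q)^{1-q}$. This is about $1.21$ at $q=4/5$, and tends to $2$ as $q\to1$.

## 5. Average Length and Type

Let $E$ be the Banach space obtained from $\|\cdot\|_X$ by dividing out null vectors and completing. It has *nontrivial type* if, for some $p>1$ and $C$, the mean of $\|\sum\pm v_l\|_X$ over random signs is always at most $C(\sum\|v_l\|_X^p)^{1/p}$. We use two classical facts (Diestel, Jarchow and Tonge, 1995, Chapter 13).

[T1] A Banach space has nontrivial type if and only if its dual does.

[T2] A Banach space without nontrivial type contains, for every $n$, vectors $v_1,\dots,v_n$ of norm at most one such that $\|\sum a_lv_l\|\ge\frac23\sum|a_l|$ for all scalars $a_l$.

We also consider a stronger condition: there are $\phi:X\to[0,1]$, $c>0$ and $r<\infty$ with
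$$\phi(v)+\phi(v')-2\phi\big((v+v')/2\big)\ge c\|v-v'\|_X^r,\qquad v,v'\in X. \tag{5.1}$$
This holds for subspaces of $L_p$, $1<p<\infty$, by Clarkson's inequalities, and for all superreflexive spaces by Pisier (1975).

**Theorem 5.1.** *Fix $0<q<1$.*

(a) *If $E$ has nontrivial type, then for every $K$ and $L$ of exponent $q$, $C_{\rm ave}(T)$ is bounded as $T\to\infty$.*

(b) *If (5.1) holds, then for every such $K$ and $L$ there are a constant $C$ and a single confidence sequence on $[1,\infty)$ with*
$$\sup_{x\in X}\int_1^T(E_xH_t-C)_+\,\frac{dt}t\le C(\log\log T)^C,\qquad T\ge16 .$$

(c) *If $X$ is the unit ball of a Banach space without nontrivial type, there are bounded $K$ and $L$ of exponent $q$ for which $\limsup C_{\rm ave}(T)/\lambda^q>0$.*

Part (b) says that, for each $x$, the expected length has the fixed-time order outside a set of times of logarithmic measure $(\log\log T)^{O(1)}$, out of a total of $\log T$.

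### 5.1. Budgets

Write $\beta_i,w_i,u_i,\omega_i$ for the objects of Section 2 at $\tau=2^{-i}$. Put
$$d_i(x,x')=\max_{0\le l\le i}|\beta_l(x-x')|,\qquad d_{-1}=0 .$$
The next lemma gives each point a budget to spread over the scales. When two points part company, one of them has budget to spend nearby.

**Lemma 5.2 (Budget Lemma).** *Let $E$ have nontrivial type. There is $D\ge1$ such that for every integer $J\ge2$ there are functions $s_0,\dots,s_J\ge0$ on $X$, with $\sum_ls_l\le1$, having the following property. If $0<\eta\le\frac12$, $-1\le i<j\le J$, and*
$$d_i(x,x')\le\eta^D,\qquad d_j(x,x')\ge\eta,$$
*then, with $\kappa=J^{-2/3}$,*
$$\sum_{i<l\le j}s_l(x')\ge\eta^D\qquad\text{or}\qquad\sum_{i<l\le j}s_l(x)\ge\kappa\,\eta^D .$$
*Under (5.1) the same conclusion holds with $J=\infty$ and $\kappa=1$.*

The proof is in Section 8.

### 5.2. Proof of Theorem 5.1 (a) and (b)

Take $J=\lfloor\log_4T\rfloor$ in (a), and $J=\infty$ in (b). Constants below may depend on the problem and on $\alpha$, but not on $x$, $j$ or $J$. Define
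$$a_j(x)=(j+2)^{-2}+\sum_{l\le j}2^{l-j}s_l(x),\qquad \zeta_j(x)=\sqrt{2\log\frac6{\alpha\,a_j(x)}} .$$
Then $\sum_ja_j(x)\le3$ and $2\le\zeta_j(x)\le\bar\zeta_j$, where $\bar\zeta_j=\sqrt{2\log(6(j+2)^2/\alpha)}$.

At stage $j$, retain those $x\in X$ for which
$$|\langle u_{j-m},y_{4^j}-Kx\rangle|<2^{-j}(\zeta_j(x)+m),\qquad m=0,\dots,j .$$
For $4^j\le t<4^{j+1}$, let $I_t$ be the smallest closed interval containing the retained values of $L$.

*Coverage.* Let $x$ be the true point, and put
$$\xi_j=\max_{0\le m\le j}\big(2^j|\langle u_{j-m},y_{4^j}-Kx\rangle|-m\big)_+ .$$
For $z>0$ we have $P_x\{\xi_j\ge z\}\le\sum_me^{-(z+m)^2/2}\le2e^{-z^2/2}$. So $x$ is dropped at stage $j$ with probability at most $\alpha a_j(x)/3$. These probabilities sum to at most $\alpha$.

*Length.* Let $x'$ be retained at stage $j$. Put $\Delta=|L(x'-x)|$ and $Z=\zeta_j(x')+\xi_j\ge2$. By (2.1),
$$\Big|\,|\beta_{j-m}(x'-x)|-\Delta/\omega_{j-m}\Big|\le2^{-m}(Z+2m),\qquad0\le m\le j. \tag{5.2}$$
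Taking $m=0$ gives
$$\Delta\le2Z\omega_j. \tag{5.3}$$
We claim that, for a constant $C_4$, if $\Delta\ge\omega_j$ then
$$a_j(x')\ge Z^{-C_4}\qquad\text{or}\qquad a_j(x)\ge\kappa Z^{-C_4}. \tag{5.4}$$

The ratio $\omega_j/\omega_{j-m}$ lies between $c\,2^{-mq}$ and $C2^{-mq}$. Because $q<1$, we can choose $C_1$ so that $m_1=\lceil C_1\log Z\rceil$ satisfies
$$2^{-m_1}(Z+2m_1)\le\tfrac c2\,2^{-m_1q}.$$
If $m_1>j$, then $a_j(x')\ge(m_1+2)^{-2}$, and (5.4) holds.

Otherwise (5.2) gives
$$d_j(x,x')\ge\tfrac c2\,2^{-m_1q}\ge\eta:=Z^{-C_2}$$
for some $C_2\ge1$. Next, by (5.2) and (5.3), there is $C_3$ such that for $m_2=\lceil C_3\log Z\rceil$ and $m_2\le m\le j$,
$$|\beta_{j-m}(x'-x)|\le2CZ2^{-mq}+2^{-m}(Z+2m)\le\eta^D .$$
So Lemma 5.2 applies with $i=\max(j-m_2,-1)$. For $i<l\le j$, the term $s_l$ enters $a_j$ with weight at least $2^{-m_2}$. This proves (5.4).

Under the first alternative in (5.4),
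$$Z-\xi_j=\zeta_j(x')\le\sqrt{2\log(6/\alpha)+2C_4\log Z}\le Z/2+C,$$
so $Z\le2\xi_j+2C$. Under the second, either $\xi_j\ge\bar\zeta_j$, so that $Z\le2\xi_j$, or else $Z\le2\bar\zeta_j$, so that $Z\le\kappa^{-1}(2\bar\zeta_j)^{C_4+1}a_j(x)$.

Insert these bounds in (5.3), and include the case $\Delta<\omega_j$. We obtain
$$H_t\le C(1+\xi_j)+C\kappa^{-1}\bar\zeta_j^{\,C_4+1}a_j(x),\qquad4^j\le t<4^{j+1}. \tag{5.5}$$
The first term has bounded expectation. The sum of the second over $4^j\le T$ is at most $C\kappa^{-1}(\log\log T)^C$. With $\kappa=1$ this proves (b). With $\kappa=J^{-2/3}$ the sum is $o(\log T)$, which proves (a). □

### 5.3. Proof of Theorem 5.1 (c)

Put $n_\nu=3^\nu-1$ for $\nu\ge0$. We choose functionals $\varphi_1,\varphi_2,\dots$ of norm at most one with the following property.

(∗) For every $\nu\ge1$ and all numbers $e_i\in[-\frac12,\frac12]$, $n_{\nu-1}<i\le n_\nu$, some $x\in X$ has $\varphi_i(x)=e_i$ for these $i$, and $\varphi_i(x)=0$ for $i\le n_{\nu-1}$.

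Suppose the first $n_{\nu-1}$ functionals have been chosen. Their common kernel $E_0$ has finite codimension, so it does not have nontrivial type. By [T1] and [T2], $E_0^*$ contains $n_\nu-n_{\nu-1}$ functionals as in [T2]. They map the unit ball of $E_0$ onto a convex set whose closure contains the cube of half-side $2/3$. The set therefore contains the cube of half-side $1/2$. Extending the functionals to $E$ by Hahn–Banach gives (∗).

Define
$$Kx=(2^{-i}\varphi_i(x))_{i\ge1},\qquad L=\sum_i2^{-iq}\varphi_i .$$
Then $\omega(\tau)\le\sum_i2^{-iq}\min(1,2^i\tau)\le C\tau^q$.

Choose an integer $g\ge2$ with $\sum_{l>g}2^{-lq}\le1/4$. Call $i$ *good* if $n_{\nu-1}<i\le n_\nu-g$ for some $\nu$. For such $i$ and any $x\in X$, the coordinates beyond $n_\nu$ contribute at most $2^{-i}/4$ to $\|Kx\|$, and at most $2^{-iq}/4$ to $|L(x)|$.

Taking $e_i=1/2$ and the other entries zero in (∗) shows that $\omega(2^{-i})\ge2^{-iq}/4$ for good $i$. The good indices have bounded gaps, so the problem has exponent $q$.

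For $\tau\in[2^{g-n_\nu},2^{-n_{\nu-1}-1}]$, the index $i(\tau)=\lceil\log_2(1/\tau)\rceil$ is good. Given a pattern $S$ on this interval with spacing $2$, let $x_S$ be a point supplied by (∗), with $e_{i(|s|)}=\frac12\operatorname{sign}s$ for $s\in S$ and the other entries zero. The tail bounds above give (3.1) with $\theta=1/8$. For large $\nu$, Theorem 3.1 applies with $T=4^{n_\nu-g}$ and $\gamma=1/4$. □

## 6. Applications

### 6.1. Example: Ellipsoids

**Theorem 6.1.** *Suppose $\|\cdot\|_X$ comes from a positive semidefinite inner product. For every Hölderian problem over $X$, $C_{\max}\sim\frac12A\lambda^q$ and $C_{\rm ave}\asymp1$.*

**Proof.** Condition (5.1) holds with $\phi=\|\cdot\|_X^2$, so it suffices to verify [E]. Regard the $\beta_\tau$ as vectors in the Hilbert space $E$.

Take $x_n\in X$ with $\|Kx_n\|\le\tau$ and $L(x_n)\to\omega(\tau)$. By (2.1), $\beta_\tau(x_n)\to\|\beta_\tau\|_*$. Hence $x_n\to\beta_\tau/\|\beta_\tau\|_*$ in $E$, unless $\beta_\tau=0$. For $\tau<\tau'\le1$, (2.1) also gives
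$$|\beta_{\tau'}(x_n)|\le\omega(\tau)/\omega(\tau')+\tau/\tau'\le C(\tau/\tau')^q .$$
So the inner product of $\beta_\tau$ and $\beta_{\tau'}$ is at most $C(\tau/\tau')^q$ in absolute value.

For a sequence $(\tau_l)$ with ratios at least $2$, the Gram matrix thus has uniformly bounded absolute row sums. It follows that $\sum_l\beta_{\tau_l}(x)^2\le C$ on $X$, which gives [E]. □

### 6.2. Example: Sobolev Classes

Consider the family in Section 8.4 of Donoho and Liu (1989). Here
$$X=\{f\in L_2(\mathbb R):\|f^{(n)}\|_p\le1\},\qquad L(f)=f^{(k)}(0),\qquad 0\le k<n,$$
and $K$ is the identity into $L_2$.

Let $D_\tau f(u)=a^{n-1/p}f(u/a)$, where $a=a(\tau)$ solves $a^{n+1/2-1/p}=\tau$. This map preserves $X$, multiplies the $L_2$ norm by $\tau$, and multiplies $L$ by $\tau^q$, with
$$q=\frac{n-k-1/p}{n+1/2-1/p}.$$
Hence $\omega(\tau)=A\tau^q$ exactly. By the inequality of Gabushin (1967), $A$ is finite, and derivatives of order below $n$ of members of $X$ are bounded.

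**Theorem 6.2.** *For $1<p<\infty$, $C_{\max}\sim\frac12A\lambda^q$ and $C_{\rm ave}\asymp1$. For $p=\infty$, $C_{\max}\sim A\lambda^q$ and $C_{\rm ave}\ge(1-2\alpha-o(1))A\lambda^q$.*

**Proof.** Let $1<p<\infty$. Condition (5.1) holds, so we need only verify [E]. We may take $\beta_\tau=\beta_1\circ D_\tau^{-1}$, and write $\beta_1(f)=\int gf^{(n)}$ with $\|g\|_{p/(p-1)}\le1$. Choose $U=\{1/M\le|u|\le M\}$ so that $g$ has norm at most $\eta/2$ off $U$. Then $|\beta_\tau(f)|>\eta$ forces
$$\int_{a(\tau)U}|f^{(n)}|^p\ge(\eta/2)^p .$$
For $R$ large the sets $a(\tau_l)U$ are disjoint. So [E] holds with $N=(2/\eta)^p$.

Now let $p=\infty$ and $\theta<A$. Take $f\in X$ with $\|f\|_2\le1$ and $L(f)>\theta$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. The function $f_1=f\chi(\cdot/M)$ has $\|f_1^{(n)}\|_\infty\le1+O(1/M)$.

For small $\rho$, let $v$ be the $n$-fold integral from $0$ of $f_1^{(n)}1_{[-\rho,\rho]}$. Its derivatives of order below $n$ vanish at $0$ and are $O(\rho)$ on the support of $\chi$. So $f_2=f_1-\chi v$ satisfies
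$$L(f_2)=L(f),\qquad\|f_2\|_2\le1+O(\rho),\qquad\|f_2^{(n)}\|_\infty\le1+O(1/M+\rho).$$
Moreover, $f_2^{(n)}$ has compact support not containing $0$.

Take $M$ large and $\rho$ small, and multiply $f_2$ by a constant close to one. This gives $h\in X$ with the same support property, $\|h\|_2\le1$ and $L(h)\ge\theta$. For large spacing, the terms of
$$x_S=\sum_{s\in S}\operatorname{sign}(s)\,D_{|s|}h$$
have $n$-th derivatives with disjoint supports. Thus $x_S\in X$, (3.1) holds, and Corollary 3.2 applies. □

The choices $(n,k,p)=(1,0,3/2)$ and $(2,1,\infty)$ both give $q=2/5$. After rescaling one functional, the two problems have *identical* moduli, and hence identical minimax affine risks at every noise level. Yet their values of $C_{\max}$ differ asymptotically by a factor of 2, and their values of $C_{\rm ave}$ by an unbounded factor.

## 7. Asymmetry

A convex class $X$ and its symmetrization $(X-X)/2$ have the same modulus (Donoho and Liu, 1989, Lemma 7.4). At a fixed time they are therefore about equally difficult. But the lower bound of Theorem 2.1 used a point, the center of symmetry, that lies on a hard subproblem at every scale. An asymmetric class need not have such a point.

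Let
$$X=\Big\{(p,v):\ |v_i|\le p_i,\ \sum_{i\ge1}p_i\le1\Big\},\qquad K(p,v)=\big((p_i),(2^{-i}v_i)\big),\qquad L(p,v)=\sum_i2^{-iq}v_i .$$
The pairs with $p_i=1$ and $v_i=\pm1$, together with the bound $b(\varepsilon)\le\sum_i2^{-iq}\min(2,2^i\varepsilon)$, show that the exponent is $q$. By Theorem 2.1, the symmetrization has $C_{\max}\asymp\lambda^q$.

**Theorem 7.1.** *For this problem there are estimates $\hat L_t$ with*
$$\sup_{x\in X}E_x\sup_{t\ge1}\ t^{q/2}|\hat L_t-L(x)|<\infty .$$
*In particular, $C_{\max}(T)$ is bounded.*

**Proof.** At time $4^j$ we observe $\hat p_i=p_i+2^{-j}\xi_{ij}$ and $\hat v_i=v_i+2^{i-j}\xi'_{ij}$, where each $\xi_{ij}$ and $\xi'_{ij}$ is standard normal. Let $\tilde v_i$ be $\hat v_i$ clipped to $[-|\hat p_i|,|\hat p_i|]$. Comparison with clipping to $[-p_i,p_i]$ gives
$$|\tilde v_i-v_i|\le2^{-j}|\xi_{ij}|+\min(2p_i,\ 2^{i-j}|\xi'_{ij}|).$$

For $4^j\le t<4^{j+1}$ put $\hat L_t=\sum_{i\le j}2^{-iq}\tilde v_i$. Let $\gamma=(1-q)/2$, and use $\min(a,b)\le a^\gamma b^{1-\gamma}$. Then, for every $j$,
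$$2^{jq}|\hat L_t-L(x)|\le1+\sum_{1\le i\le l}2^{-iq-l(1-q)}|\xi_{il}|+\sum_{m\ge0}2^{-m\gamma}\Big(\sum_i2p_i|\xi'_{i,i+m}|^{(1-\gamma)/\gamma}\Big)^\gamma .$$
The right side does not depend on $j$. Its expectation is bounded on $X$, by Jensen's inequality and $\sum p_i\le1$. Since $t^{q/2}\le2\cdot2^{jq}$, the first assertion follows. Markov's inequality gives the second. □

In the terminology of Kirichenko and Grünwald (2020), the strongly adversarial time-robust rate for absolute error equals the ordinary minimax rate here. The gap they asked about can therefore vanish, at least for a class built for the purpose.

## 8. Proofs

### Proof of Theorem 4.2

Write the center as $a_t+\langle v_t,y_t\rangle$ and the half-width as $r_t=c\,t^{-q/2}$. Since $\alpha<1/2$, the absolute bias is at most $r_t$ throughout $X$. Applying this at $h$ and $-h$, for $h\in X$, gives
$$\omega(\tau)\le r_t+\tau\|v_t\|,\qquad\tau>0. \tag{8.1}$$

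Consider the right endpoints of the $k$ blocks in the proof of Theorem 2.1. We claim that, for large $T$, one of these times satisfies
$$(1-\delta)\lambda\|v_t\|/\sqrt t\le r_t .$$
Suppose not. Under $P_0$, standardize the $k$ variables $\langle v_t,y_t\rangle$ and multiply each by the sign of $a_t$, counting $0$ as positive. Their correlations are at most $(\log T)^{-1/2}$. By Slepian's inequality, their maximum exceeds $(1-\delta)\lambda$ with probability tending to one. On that event $L(0)=0$ is missed, a contradiction.

At the time so found, put $\tau=\frac q{1-q}\lambda/\sqrt t$ in (8.1), and let $\delta\to0$. □

### Proof of Lemma 5.2

We first need a covering bound. The argument applies Maurey's sampling method in $E^*$ and then in $E$, much as in Artstein et al. (2004).

**Lemma A.1.** *Let $E$ have nontrivial type. There is $r$ such that, for $J\ge2$ and $0<\rho\le\frac12$, $X$ contains a $\rho$-net for $d_J$ with at most $J^{\rho^{-r}}$ points.*

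**Proof.** By [T1], $E$ and $E^*$ both have some type $p>1$. In either space, a convex combination of vectors in the unit ball is within $Cn^{1/p-1}$ of an average of $n$ of them. To see this, sample $n$ of the vectors independently, symmetrize, and apply the type inequality. Let $n$ be the least positive integer for which $Cn^{1/p-1}\le\rho/8$.

For each average $\varphi'$ of $n$ of the functionals $\pm\beta_0,\dots,\pm\beta_J$, pick a point of $X$ at which $\varphi'$ is within $\rho/4$ of its infimum over $X$. These points form a set $G$ with at most $(2J+2)^n$ elements.

Fix $x\in X$. For any $\varphi$ in the convex hull of the $\pm\beta_l$, some $g\in G$ satisfies
$$\varphi(g-x)\le\rho/4+2\cdot\rho/8=\rho/2 .$$
By the minimax theorem, some $v$ in the convex hull of $G$ has $d_J(v,x)\le\rho/2$. Approximate $v$ by an average of $n$ points of $G$. There are at most $(2J+2)^{n^2}\le J^{3n^2}$ such averages, and $n$ is bounded by a power of $1/\rho$. □

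For each $\eta=2^{-k}$, $k\ge1$, we construct functions $s_l^\eta\ge0$ with sum at most one, and we put $s_l=\sum_k2^{-k}s_l^{2^{-k}}$. It suffices to prove the alternative of Lemma 5.2 for $s^\eta$ at each such $\eta$, with constants bounded by fixed powers of $1/\eta$. The general case then follows by rounding $\eta$ down and enlarging $D$.

*Nontrivial type.* We use a smoothed form of the halving algorithm (Littlestone, 1988). The two alternatives correspond to mistakes and abstentions, as in Sayedi, Zadimoghaddam and Blum (2010).

Take an $\eta/8$-net $\mathcal N$ with at most $J^M$ points, where $M=(8/\eta)^r$. Put $\Lambda=8(M+2)/\eta$ and
$$Q_i(x)=\sum_{v\in\mathcal N}J^{-\Lambda d_i(x,v)},\qquad-1\le i\le J .$$
This is nonincreasing in $i$ and lies between $J^{-M-2}$ and $J^M$. So the functions
$$s_l^\eta(x)=\frac{\log\big(Q_{l-1}(x)/Q_l(x)\big)}{(2M+2)\log J}$$
are nonnegative and sum to at most one.

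Suppose that $d_i(x,x')\le1/(8\Lambda)$ and $d_j(x,x')\ge\eta$. If $Q_j(x')\le J^{-1/4}Q_i(x')$, then $\sum_{i<l\le j}s_l^\eta(x')\ge1/(8M+8)$. This is the first alternative.

Otherwise, let $\mathcal N'=\{v\in\mathcal N:d_j(x',v)\le\eta/4\}$. The remaining points contribute at most $J^{M-\Lambda\eta/4}=J^{-M-4}$ to $Q_j(x')$, which is less than half of it. For $v\in\mathcal N'$,
$$d_i(x,v)\le d_j(x',v)+1/(8\Lambda)\le\eta/2,\qquad d_j(x,v)\ge3\eta/4 .$$
So the term of $v$ in $Q_i(x)$ is at least $J^{-1/8}$ times its term in $Q_j(x')$, and it is at least halved in passing to $Q_j(x)$. Therefore
$$Q_i(x)-Q_j(x)\ge\tfrac14J^{-1/8}Q_j(x')\ge\tfrac14J^{-3/8}Q_i(x')\ge\tfrac14J^{-1/2}Q_i(x).$$
Since $\log J\le3J^{1/6}$, we get $\sum_{i<l\le j}s_l^\eta(x)\ge J^{-2/3}/(24M+24)$. This is the second alternative.

*Condition (5.1).* Put $\Lambda=8/\eta$ and
$$F_i(x)=\inf_{v\in X}\,[\phi(v)+\Lambda d_i(x,v)],\qquad s_l^\eta=F_l-F_{l-1}.$$
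The $F_i$ are nondecreasing in $i$ and lie in $[0,1]$.

Suppose $d_j(x,x')\ge\eta$, and let $v,v'$ nearly attain $F_j(x)$ and $F_j(x')$. Then $d_j(x,v)$ and $d_j(x',v')$ are at most $2/\Lambda=\eta/4$, so $\|v-v'\|_X\ge\eta/2$. The midpoint $\bar v$ satisfies
$$d_i(x,\bar v)+d_i(x',\bar v)\le d_j(x,v)+d_j(x',v')+d_i(x,x').$$
Use $\bar v$ in both $F_i(x)$ and $F_i(x')$, and apply (5.1). This gives
$$\sum_{i<l\le j}\big(s_l^\eta(x)+s_l^\eta(x')\big)\ge c(\eta/2)^r-\Lambda\,d_i(x,x').$$
If $d_i(x,x')\le c(\eta/2)^r/(2\Lambda)$, then the sum for $x$ or the sum for $x'$ is at least $c(\eta/2)^r/4$. □
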